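\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\Csp}{\mathbb{C}}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\db}{\bar\partial}

\begin{document}
\title{On the Noise Distributions That Admit Robust Measure-Transformed MUSIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the spherical noise assumption of robust measure-transformed (MT) MUSIC can be relaxed by changing the MT-function. We allow any continuous B-robust MT-function, even one designed for the true noise distribution. We require only that the signal subspace of two sources be invariant under the MT-covariance, for all signal distributions and all planar arrays of $p\geq3$ omnidirectional sensors. We prove three results. (1) If the sensor noises are independent, with characteristic functions that are real-analytic in a punctured neighborhood of the origin, then they must be Gaussian. This excludes independent isotropic $\alpha$-stable ($\alpha<2$), $t$- and $K$-distributed noise. (2) MT-functions having all exponential moments handle exactly those non-constant noises that are shifted, exponentially tilted, possibly noncircular elliptical vectors with white Hermitian shape. (3) For symmetric noise whose characteristic function is nowhere locally constant near the origin, an even MT-function with a finite third moment exists if and only if the characteristic function depends, near the origin, only on $\|\xi\|^2+\re h(\xi)$, where $h$ is even and holomorphic and this sum has a non-degenerate minimum at zero. We give skewed, noncircular and non-elliptical noise distributions under which MT-MUSIC recovers the noise subspace.
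\end{abstract}

\section{Introduction}
The MUSIC algorithm \cite{Schmidt} estimates directions of arrival (DOAs) from the eigenvectors of the sample covariance matrix. It rests on the fact that white noise of any distribution with finite variance adds only a multiple of the identity to the covariance. When the covariance is replaced by a robust substitute, this property has to be established again, usually under stronger assumptions on the noise.

In \cite{Visuri}, sign and rank covariances were shown to determine the noise subspace when the noise is spherical. In \cite{Ollila}, M-estimators of scatter were used under complex elliptical observation models. Both assumptions make the noise impulses dependent across the array. Another common model, used for example in \cite{Liu}, lets each sensor have its own independent impulsive noise. Such noise is not spherical, by Maxwell's characterization of the normal distribution (see \cite{Letac} for a strong form).

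In \cite{TH14}, \cite{TH15}, Todros and Hero introduced MT-MUSIC, which uses the covariance of the data after reweighting by a non-negative MT-function. They require that the resulting estimator be B-robust and that the noise subspace be the eigenspace of the smallest eigenvalue. A Gaussian MT-function was proposed for compound Gaussian noise in \cite{TH14} and for spherical noise in \cite{TH15}, where the study of other MT-functions was left for future work. The approach was later applied to beamforming \cite{Yazdi} and spectrum sensing \cite{Sorek}, and related radially weighted covariances were analyzed at elliptical distributions in \cite{RR}. The MT-function need not be radial, however, and it can change the data distribution almost arbitrarily. One might therefore expect that every white noise can be handled by a suitably matched MT-function.

In \cite{NT}, it was pointed out that robust scatter matrices may lack the additivity on which factor models rely. In \cite{Virta}, additivity was shown to be incompatible with weak continuity at Gaussian distributions. These are the closest negative results known to us. They concern a single affine equivariant functional that is additive over a large class of distributions. They do not apply to an MT-covariance, which need not be equivariant or additive and may be designed for one noise distribution.

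In this paper, we fix the noise distribution and ask whether any continuous B-robust MT-function leaves the signal subspace invariant. The requirement is imposed for two sources with arbitrary joint distribution and for all planar arrays of $p\geq3$ omnidirectional sensors. Thus, the MT-function may depend on the noise but, like those proposed in \cite{TH15}, not on the sensor positions.

We first show that the answer is negative for independent non-Gaussian sensor noise. This holds under a local analyticity condition that all scalar compound Gaussian distributions satisfy. No condition on the noise is needed if the MT-function has a finite third moment.

We then characterize the dependent noises that can be handled, for two classes of MT-functions. For MT-functions with all exponential moments, sphericity can be relaxed in exactly two ways besides a shift: by noncircularity and by an exponential tilt. For even MT-functions with a finite third moment, and symmetric noise satisfying a mild non-degeneracy condition, the answer is a larger family indexed by a holomorphic function. To our knowledge, these are the first necessary and sufficient conditions on the noise in this framework.

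The proofs convert conditional moment identities into differential equations for characteristic functions, a classical device in characterization problems \cite{KLR}, \cite{LM}. Here the equations say that certain level sets have a Levi form proportional to the Euclidean metric. Related umbilicity conditions are studied in complex geometry \cite{MM}, although we use no result from that theory.

The rest of the paper proceeds as follows. In Section \ref{Sec2}, subspace preservation is defined and reduced to two moment identities. Independent sensor noise is treated in Section \ref{Sec3}, and the two characterizations are stated in Section \ref{Sec4}. Section \ref{Sec5} gives examples and Section \ref{Sec6} concludes. The proofs are collected in the Appendix.

\section{Subspace-preserving MT-functions}
\label{Sec2}
In this section, we recall the array model and the MT-covariance, and then formulate the property to be studied.

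\subsection{Array model}
Throughout, $p\geq3$. The array output is
\begin{equation}
X=AS+W,
\end{equation}
where $A\in\Csp^{p\times q}$ has rank $q<p$. The signal $S$ has zero mean and non-singular covariance, and is independent of the noise $W$. No moments or density are assumed for $W$. Its characteristic function is written as
\begin{equation}
\phi(\xi)\triangleq\E[\exp(-2i\re\xi^TW)],\quad\xi\in\Csp^p.
\end{equation}

Let $\mathcal A$ be the set of $p\times2$ matrices of rank two with unit-modulus entries. For any two fixed directions in the plane that are neither equal nor opposite, every $A\in\mathcal A$ is the steering matrix of a planar array of omnidirectional sensors. Indeed, the two phases at a sensor are independent linear functions of its position.

\subsection{The MT-covariance}
By an MT-function we mean a continuous $u:\Csp^p\to[0,\infty)$ such that $\E[u(W)]>0$ and
\begin{equation}
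\label{Brob}
\sup_x\,(1+\|x\|^2)u(x)<\infty.
\end{equation}
When $\E[u(X)]>0$, the MT-covariance is
\begin{equation}
\Sigma^{(u)}\triangleq\frac{\E[u(X)XX^H]}{\E[u(X)]}-\mu\mu^H,\quad
\mu\triangleq\frac{\E[u(X)X]}{\E[u(X)]}.
\end{equation}
Its empirical version is strongly consistent and has influence function $u(y)[(y-\mu)(y-\mu)^H-\Sigma^{(u)}]/\E[u(X)]$ \cite{TH15}. Condition (\ref{Brob}) is the B-robustness condition of \cite[Prop. 3]{TH15}. By this formula, it is also necessary for B-robustness whenever $\Sigma^{(u)}$ has rank at least two.

Replacing $W$ by $W-\mu_0$ and $u$ by $u(\cdot+\mu_0)$ does not change $\Sigma^{(u)}$. Hence, we may always assume that the pair $(u,W)$ is \emph{centered}, meaning that $\E[u(W)W]=0$.

\subsection{Subspace preservation}
\begin{Definition}
\label{Def1}
The MT-function $u$ preserves the subspace under $W$ if $\Sigma^{(u)}$ maps the range of $A$ into itself for every $A\in\mathcal A$ and every finite-valued signal $S$ with $\E[u(X)]>0$.
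\end{Definition}
This asks less than the subspace condition of \cite[Sec. II-E]{TH15}, since it says nothing about eigenvalues. If invariance fails for some $A$ and $S$, then no choice of eigenvectors of the empirical MT-covariance estimates the noise subspace consistently. The reason is that every limit of the corresponding projectors commutes with $\Sigma^{(u)}$.

For $s\in\Csp^p$, define the bounded continuous functions
\begin{align*}
Z(s)&\triangleq\E[u(s+W)],\\
m(s)&\triangleq\E[u(s+W)(s+W)],\\
M(s)&\triangleq\E[u(s+W)(s+W)(s+W)^H].
\end{align*}
\begin{Proposition}[Equivalent forms]
\label{Prop1}
For a centered pair $(u,W)$, the following are equivalent:
\begin{enumerate}
\item $u$ preserves the subspace under $W$.
\item There are scalar functions $a,b,c$ such that, for all $s$,
\begin{equation}
\label{Point}
m(s)=c(s)s,\quad M(s)=a(s)ss^H+b(s)I.
\end{equation}
\item For all $q$, $A$ and $S$ with $\E[u(X)]>0$, there are a Hermitian matrix $R$ and a scalar $\sigma^2$ such that
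\begin{equation}
\label{Struct}
\Sigma^{(u)}=ARA^H+\sigma^2I.
\end{equation}
\end{enumerate}
[See Appendix \ref{AppA} for the proof]
\end{Proposition}
The subspace condition of \cite{TH15} amounts to (\ref{Struct}) with $R$ positive definite. Our necessary conditions therefore apply to it as well. Our converse statements concern (\ref{Struct}) alone, except in Section \ref{Sec5}, where positivity of $R$ is also proved.

\section{Independent sensor noise}
\label{Sec3}
In this section, we show that independent impulsive noise cannot be handled by matching the MT-function to it.

\subsection{Arbitrary MT-functions}
\begin{Theorem}
\label{Th1}
Let $W_1,\ldots,W_p$ be independent, and let $u$ preserve the subspace under $W$. Assume at least one of the following:
\begin{enumerate}
\item[(a)] The characteristic function of each $W_j$ is real-analytic in a punctured neighborhood of the origin.
\item[(b)] $\int u(x)\|x\|^3dx<\infty$.
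\end{enumerate}
Then $W_1,\ldots,W_p$ are Gaussian, possibly noncircular, with equal variances. [See Appendix \ref{AppC} for the proof]
\end{Theorem}
Assumption (a) holds if $W_j=\nu_j\zeta_j$, with $\zeta_j$ standard circular Gaussian and $\nu_j$ any independent texture, because $\E[\exp(-\nu_j^2|\xi|^2)]$ is analytic for $\xi\neq0$. This covers isotropic $\alpha$-stable, $t$- and $K$-distributed noise and Gaussian scale mixtures. In particular, each heavy-tailed noise in the simulations of \cite{TH15} falls outside the reach of all MT-functions once its texture is drawn independently at each sensor.

Two sources are needed for this conclusion. Suppose that $q=1$, the steering vector $v$ has unit-modulus entries, the $W_j$ are i.i.d.\ and circular, and $u$ is radial. Then $\mathrm{diag}(v)^HX$ has exchangeable entries, so (\ref{Struct}) holds.

The next result shows that the failure does not depend on unusual signals.
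\begin{Corollary}[Gaussian sources]
\label{Cor1}
Let $p\geq4$. Let the $W_j$ be independent, circular and not all Gaussian, and assume (a). For every even MT-function there is a non-empty open subset of $\mathcal A$ with the following property. For each $A$ in it and almost every positive definite $C$, the range of $A$ is not invariant under $\Sigma^{(u)}$ when $S\sim\mathcal{CN}(0,C)$. If $W$ has no atoms, the same holds for the sign covariance $\E[XX^H/\|X\|^2]$. [See Appendix \ref{AppD} for the proof]
\end{Corollary}

\subsection{The Gaussian MT-function}
For $u_\tau(x)\triangleq\exp(-\|x\|^2/\tau^2)$, it is enough to consider one array and one pair of DOAs.
\begin{Proposition}
\label{Prop2}
Fix $\tau>0$ and $A\in\mathcal A$ with pairwise linearly independent rows, and let the $W_j$ be independent. If the range of $A$ is invariant under $\Sigma^{(u_\tau)}$ for every finite-valued signal, then each $W_j$ is Gaussian. [See Appendix \ref{AppD} for the proof]
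\end{Proposition}
For a uniform linear array with spatial frequencies $\omega_1,\omega_2$, the condition on the rows is $e^{ik(\omega_1-\omega_2)}\neq1$ for $1\leq k<p$.

A continuous data-driven scale does not remove the failure in Corollary \ref{Cor1}. Suppose that the $W_j$ there are also identically distributed, and that a rule $\tau(P_X)\in(0,\infty)$ is continuous in total variation at $P_W$. Take $A$ and $C$ from the corollary for the scale $\tau(P_W)$, and switch the sources on with a small probability. The noise-only snapshots contribute a multiple of $I$ for every $\tau$. The contribution of the other snapshots violates invariance for all $\tau$ near $\tau(P_W)$.

\section{Characterization of the noise}
\label{Sec4}
In this section, the sensor noises may be dependent. The noise distributions that can be handled turn out to depend on how strongly outliers are suppressed.

\subsection{Rapidly decaying MT-functions}
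We call $T\in\Csp^{p\times2p}$ a \emph{white shape} if $TT^H=I$ and $y\mapsto Ty$ is a bijection from $\Rsp^{2p}$ onto $\Csp^p$. The matrix $TT^T$ measures noncircularity. It vanishes for the spherical shape $T=[I,iI]/\sqrt2$.
\begin{Theorem}
\label{Th2}
Let $(u,W)$ be centered, let $W$ be non-constant, and assume that $\int u(x)e^{t\|x\|}dx<\infty$ for all $t>0$. Then $u$ preserves the subspace under $W$ if and only if
\begin{equation}
\label{Tilt}
\begin{gathered}
u(Ty)=e^{-d^Ty}u_0(\|y\|),\\
W=TY,\qquad P_Y(dy)=e^{d^Ty}P_0(dy),
\end{gathered}
\end{equation}
for some white shape $T$, vector $d\in\Rsp^{2p}$, function $u_0$ and rotation-invariant measure $P_0$ on $\Rsp^{2p}$. [See Appendix \ref{AppF} for the proof]
\end{Theorem}
The theorem covers Gaussian and compactly supported MT-functions. Every noise of the form (\ref{Tilt}) admits such a function, for example the one with $u_0(r)=e^{-r^2}$. The setting of \cite{TH15} corresponds to $TT^T=0$ and $d=0$.

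\subsection{Polynomially decaying MT-functions}
We call $\psi$ a \emph{flat potential} if, near the origin,
\begin{equation}
\label{Flat}
\psi(\xi)=\|\xi\|^2+\re h(\xi)\geq c_0\|\xi\|^2,
\end{equation}
where $c_0>0$ and $h$ is even and holomorphic with $h(0)=0$. Quadratic $h$ correspond to white shapes. The terms of degree four and higher are unrestricted.
\begin{Theorem}
\label{Th3}
Let $W$ and $-W$ have the same distribution.
\begin{enumerate}
\item Suppose that, in some neighborhood of the origin, $\phi$ is not constant on any non-empty open set. If an even MT-function with $\int u(x)\|x\|^3dx<\infty$ preserves the subspace under $W$, then
\begin{equation}
\label{Local}
\phi=F(\psi)\quad\text{near the origin}
\end{equation}
for a continuous function $F$ and a flat potential $\psi$.
\item If (\ref{Local}) holds, then the subspace is preserved by an even MT-function that lies between two positive multiples of $(1+\|x\|)^{-2p-5}$.
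\end{enumerate}
[See Appendix \ref{AppG} for the proof]
\end{Theorem}
If the noise in part 1 is circular, then $h=0$. Otherwise $\psi(e^{i\vartheta}\xi)$ would vary with $\vartheta$ for some arbitrarily small $\xi$, and $F$ would be constant on an interval. For such noise, the exact condition is therefore that $\phi$ be spherical near the origin.

\section{Examples}
\label{Sec5}
In this section, we give non-spherical noise distributions for which both requirements of \cite{TH15} hold in full. In both examples the MT-function uses knowledge of the noise shape.

\subsection{Skewed and noncircular noise}
The first example is a normal variance-mean mixture \cite{BKS}. The distribution of its texture need not be known.
\begin{Proposition}
\label{Prop3}
Let $W=T(\nu^2d+\nu\zeta)$, where $T$ is a white shape, $d\in\Rsp^{2p}$, $\zeta\sim\mathcal N(0,I_{2p})$, and $\nu>0$ is independent of $\zeta$. For $\tau>0$, let $u(Ty)=\exp(-\|y+\tau^2d\|^2/(2\tau^2))$. Then (\ref{Struct}) holds with $R$ positive definite for all $q$, $A$ and $S$. [See Appendix \ref{AppH} for the proof]
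\end{Proposition}

\subsection{Non-elliptical noise}
The second example shows that the decay assumption in Theorem \ref{Th2} cannot be dropped.
\begin{Proposition}
\label{Prop4}
There is a symmetric white noise $W$, with positive continuous density $f$ and finite fourth moments, such that:
\begin{enumerate}
\item Near the origin, $\phi$ is a strictly decreasing function of $\|\xi\|^2+\re\xi_1^4$.
\item $u=f$ is an MT-function for which (\ref{Struct}) holds with $R$ positive definite for all $q$, $A$ and $S$.
\item No MT-function with all exponential moments preserves the subspace under $W$.
\end{enumerate}
[See Appendix \ref{AppH} for the proof]
\end{Proposition}

\section{Conclusion}
\label{Sec6}
In this paper, we examined the scope of MT-MUSIC when the MT-function may be matched to the noise but must serve all array geometries. Under either regularity condition of Theorem \ref{Th1}, independent sensor noise must be Gaussian. MT-functions with all exponential moments extend the spherical model exactly by shift, noncircularity and exponential tilt, while polynomially decaying ones also handle certain non-elliptical noises. We have not characterized dependent noise for MT-functions without a third moment, or asymmetric pairs outside the setting of Theorem \ref{Th2}. MT-functions designed for one particular array also remain to be studied.

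\appendix
\subsection{Proof of Proposition \ref{Prop1}}
\label{AppA}
Statement 3 implies statement 1. Statement 2 implies statement 3 by conditioning on $S$, with $\sigma^2=\E[b]/\E[Z]$ and
\begin{equation}
\label{Rform}
R=\frac{\E[aSS^H]}{\E[Z]}-\frac{\E[cS]\,\E[cS]^H}{(\E[Z])^2},
\end{equation}
where $Z,a,b,c$ are evaluated at $AS$. We now show that statement 1 implies statement 2.

\emph{Step 1: one steering matrix.} Fix $A\in\mathcal A$ with range $V$. Let $P$ and $P^\perp$ be the orthogonal projectors onto $V$ and $V^\perp$. For a finitely supported real signed measure $\pi$ on $V$, write $Z_\pi,m_\pi,M_\pi$ for the integrals of $Z,m,M$, and set
\[
\mathcal Q(\pi)\triangleq P^\perp(Z_\pi M_\pi-m_\pi m_\pi^H)P.
\]
This quadratic form vanishes if $\pi$ is positive, has zero first moment, and has support spanning $V$. (If $Z_\pi=0$, then $m_\pi=0$ and this is trivial.) On any finite symmetric spanning set, such measures contain a non-empty open subset of the space of signed measures with zero first moment. Hence, $\mathcal Q$ vanishes on that whole space.

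If $\pi$ has first moment $v$, apply this to $\pi+t^{-1}\delta_{-tv}$ and let $t\to\infty$. Since $Z,m,M$ are bounded, we get $\mathcal Q(\pi)=0$ for every $\pi$.

Recall that $m(0)=0$ and $Z(0)>0$. Taking $\pi=\delta_0$ gives $P^\perp M(0)P=0$. The cross term in $\mathcal Q(\delta_0+\delta_s)$ then gives
\begin{equation}
\label{Minv}
P^\perp M(s)P=0,\quad s\in V.
\end{equation}
Consequently, $(P^\perp m_\pi)(Pm_\pi)^H=0$ for every $\pi$. The vectors $m_\pi$ thus form a real linear space inside $V\cup V^\perp$, so
\begin{equation}
\label{minv}
m(V)\subset V\quad\text{or}\quad m(V)\subset V^\perp.
\end{equation}

\emph{Step 2: varying the steering matrix.} Write $s_j=\rho_je^{i\vartheta_j}$ with $\rho_j\geq0$. For almost every $s$, all $\rho_j$ are positive, and all sign vectors $\omega,\omega'\in\{\pm1\}^p$ satisfy
\begin{equation}
\label{Generic}
\rho\notin\mathrm{span}(\omega,\omega'),\quad
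\|\rho\|^2\omega^T\omega'\neq(\omega^T\rho)(\omega'^T\rho).
\end{equation}
Fix such an $s$. For large $r$, the two vectors with entries
\[
e^{i\vartheta_j}\Big(\frac{\rho_j}{2r}\pm i\omega_j\sqrt{1-\rho_j^2/(4r^2)}\Big)
\]
form a matrix in $\mathcal A$ whose range contains $s$. As $r\to\infty$, this range tends to $V_\omega\triangleq\mathrm{span}(s,v_\omega)$, where $v_\omega\triangleq(\omega_je^{i\vartheta_j})_j$. By (\ref{Minv}) and (\ref{minv}), $M(s)$ leaves $V_\omega$ invariant and $m(s)\in V_\omega\cup V_\omega^\perp$.

By (\ref{Generic}), $V_\omega\cap V_{\omega'}=\Csp s$ for $\omega'\neq\pm\omega$. Thus, $s$ is an eigenvector of the Hermitian matrix $M(s)$, and so is the projection of each $v_\omega$ onto $s^\perp$. These projections span $s^\perp$, and by (\ref{Generic}) no two of them are orthogonal. They therefore share one eigenvalue, which proves the identity for $M$ in (\ref{Point}). Notice that this identity used only (\ref{Minv}).

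Suppose that $m(s)\notin\Csp s$. Then there is an $\omega_0$ such that $m(s)\perp v_\omega$ for all $\omega\neq\pm\omega_0$. The $p$ sign vectors that differ from $\omega_0$ in one entry form a basis, since $p\neq2$. Hence $m(s)=0$, a contradiction.

By continuity, (\ref{Point}) holds for every $s\neq0$. Letting $s\to0$ along rays shows that $M(0)$ acts as a scalar on every hyperplane, so (\ref{Point}) also holds at $s=0$. \qed

\subsection{Fourier identities and removable sets}
\label{AppB}
We use the transform $\hat v(\xi)\triangleq\int v(x)e^{2i\re\xi^Tx}dx$ in the sense of tempered distributions. Multiplication by $x_j$ and $\bar x_j$ corresponds to $-i\partial_j$ and $-i\db_j$, where $\partial_j=\partial/\partial\xi_j$ and $\db_j=\partial/\partial\bar\xi_j$. Put $U\triangleq\hat u$ and $H_{jk}\triangleq\partial_j\db_kU$. Then
\begin{equation}
\label{FT}
\hat Z=\phi U,\quad\hat m_j=-i\phi\,\partial_jU,\quad\hat M_{jk}=-\phi H_{jk}.
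\end{equation}
These relations hold everywhere if $\int u\|x\|^3<\infty$, in which case $U\in C^3$. For general $u$, they hold on every open set where $\phi$ is smooth, by Fubini's theorem applied to a test function supported there.

By (\ref{Point}), we have $s_lm_j=s_jm_l$, the complex conjugate of this relation, and $s_lM_{jk}-s_jM_{lk}=b(s_l\delta_{jk}-s_j\delta_{lk})$. The function $b$ is bounded, being an eigenvalue of $M$. With $B\triangleq-\hat b$, we obtain in both situations
\begin{gather}
\label{F1}
\partial_l\phi\,\partial_jU=\partial_j\phi\,\partial_lU,\quad
\db_l\phi\,\db_jU=\db_j\phi\,\db_lU,\\
\label{F2}
\partial_l\phi\,H_{jk}-\partial_j\phi\,H_{lk}=\delta_{jk}\partial_lB-\delta_{lk}\partial_jB.
\end{gather}
Equation (\ref{F2}) uses only the identity for $M$. When $U\in C^3$, the products are defined because the first derivatives of $\phi$ are distributions of order at most one.

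Below, $\varrho_\epsilon$ is a standard mollifier supported in the ball of radius $\epsilon$.
\begin{Lemma}
\label{Remove}
Let $\mathcal Z$ be the zero set of a non-zero real-analytic function on a connected open set $\Omega\subset\Rsp^n$.
\begin{enumerate}
\item The $\epsilon$-neighborhood of any compact subset of $\mathcal Z$ has volume $O(\epsilon)$.
\item If $f$ is continuous and a smooth complex vector field $\mathcal L$ satisfies $\mathcal Lf=0$ off $\mathcal Z$, then $\mathcal Lf=0$ on $\Omega$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By the uniformization theorem \cite[Thm. 0.1]{BM}, $\mathcal Z$ is the image of an analytic manifold of dimension at most $n-1$ under a proper analytic map. Each compact subset is therefore covered by $O(\epsilon^{1-n})$ balls of radius $\epsilon$, which gives part 1.

For part 2, uniform continuity of $f$ gives $(\mathcal Lf)*\varrho_\epsilon=o(1/\epsilon)$ locally uniformly. This function is supported within distance $\epsilon$ of $\mathcal Z$, so it tends to zero locally in $L^1$.
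\end{proof}

\subsection{Proof of Theorem \ref{Th1}}
\label{AppC}
We begin with a scalar characterization.
\begin{Lemma}
\label{Gauss}
Let $L$ be the logarithm of the characteristic function of a complex random variable $w$. If $\partial\db L$ equals a constant $-\sigma^2$ in a punctured neighborhood of zero, in the sense of distributions, then $w$ is Gaussian with variance $\sigma^2$.
\end{Lemma}
\begin{proof}
The function $L+\sigma^2|\xi|^2$ is continuous and is harmonic off the origin, so it is harmonic near the origin. The characteristic function therefore equals $e^{-\sigma^2|\xi|^2}f_1(\xi)f_2(\bar\xi)$ there, with $f_1,f_2$ holomorphic and equal to one at zero. In particular, all moments exist. The pure powers of $\xi$ and $\bar\xi$ identify $f_1$ and $f_2$, and the coefficient of $|\xi|^{2n}$ then gives
\[
\E|w|^{2n}=\sum_{k=0}^n\binom nk^2k!\,\sigma^{2k}\,|\E w^{n-k}|^2.
\]
The case $n=1$ shows that $\sigma^2$ is the variance. Write $\|w\|_n=(\E|w|^n)^{1/n}$. Since $k!\leq n^k$, the sum is at most $(\|w\|_n+\sigma\sqrt n)^{2n}$. Thus $\|w\|_{2n}\leq\|w\|_n+\sigma\sqrt n$, and iteration gives $\|w\|_n=O(\sqrt n)$.

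It follows that $K(\theta)=\log\E[e^{2\re\theta w}]$ is finite, convex and real-analytic on $\Csp$. The identity $\partial\db K=\sigma^2$ holds near zero, and hence everywhere. The real Hessian of $K$ is then positive semidefinite with constant trace. Its entries are bounded harmonic functions, so they are constant and $K$ is quadratic.
\end{proof}

\emph{Step 1: the basic identity.} Center the pair, which preserves all assumptions. On a small polydisc $D^p$, write $\phi=e^L$ with $L=\sum_jL_j(\xi_j)$. Put $g_j\triangleq\partial_jL_j$ and $\gamma_j\triangleq\db_jg_j$. We work on $D^p$ in case (b), and on $D_*^p$ in case (a), where $D_*\triangleq D\setminus\{0\}$.

Subtracting the equations (\ref{F2}) for $(j,k,l)=(1,1,3)$ and $(2,2,3)$ gives
\begin{equation}
\label{Field}
(H_{11}-H_{22})\partial_3\phi-H_{31}\partial_1\phi+H_{32}\partial_2\phi=0.
\end{equation}
In (\ref{F1}) and (\ref{Field}), we may replace $\phi$ by $L$. In case (a), this is division by $\phi$. In case (b), each equation has the form $\mathcal L\phi=0$ for a vector field with $C^1$ coefficients. Friedrichs' lemma \cite[Lemma 17.1.5]{Hor} states that $\mathcal L(\phi*\varrho_\epsilon)-(\mathcal L\phi)*\varrho_\epsilon\to0$ locally in $L^2$. Hence $\mathcal L\log(\phi*\varrho_\epsilon)\to0$, and $\mathcal LL=0$.

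For $j=1,2$, let $\Xi_j\triangleq g_3\partial_jU-g_j\partial_3U$. Then
\[
\db_j\Xi_j=g_3H_{jj}-g_jH_{3j}-\gamma_j\partial_3U,
\]
so (\ref{Field}) becomes
\begin{equation}
\label{Key0}
(\gamma_1-\gamma_2)\partial_3U=\db_2\Xi_2-\db_1\Xi_1.
\end{equation}
By (\ref{F1}), $\Xi_1=\Xi_2=0$. With $\mathcal D\triangleq\partial_3$, we conclude that
\begin{equation}
\label{Key}
(\gamma_1(\xi_1)-\gamma_2(\xi_2))\,\mathcal DU=0.
\end{equation}
It suffices to show that $\gamma_1(\xi_1)=\gamma_2(\xi_2)$ on a product of punctured discs. Both sides are then constant. The same argument applies to every pair of sensors, and Lemma \ref{Gauss} completes the proof.

\emph{Step 2: case (b).} We have $H_{33}(0)=-\int u|x_3|^2\neq0$. Hence, the $C^2$ function $\partial_3U$ is non-zero at some point $(0,0,\xi_3,0,\ldots,0)$ of $D^p$. Since $\gamma_1-\gamma_2$ has order at most two, we can divide (\ref{Key}) by $\partial_3U$ near this point. This gives the claim.

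\emph{Step 3: case (a).} Suppose that the analytic function $\gamma_1-\gamma_2$ is not identically zero on $D_*^2$, and let $\mathcal Z$ be its zero set. Pair $\mathcal DU$ with test functions $\eta_3(\xi_3),\ldots,\eta_p(\xi_p)$ supported in $D_*$. The result is a distribution $\Psi$ on $\Csp^2$. It is the Fourier transform of a function $v(x_1,x_2)$, obtained by integrating $u$ against a Schwartz function of the other variables. By (\ref{Brob}),
\begin{equation}
\label{Slice}
|v(x_1,x_2)|\leq\mathrm{const}\cdot(1+|x_1|^2+|x_2|^2)^{-1}.
\end{equation}
Plancherel's theorem in $\Rsp^4$ gives $\|\Psi*\varrho_\epsilon\|_{L^2}^2=O(\log(1/\epsilon))$. By (\ref{Key}), $\Psi$ vanishes on $D_*^2\setminus\mathcal Z$. For a test function $\chi$ supported in $D_*^2$, Lemma \ref{Remove} and the Cauchy--Schwarz inequality yield
\[
|\langle\Psi*\varrho_\epsilon,\chi\rangle|=O\big(\sqrt{\epsilon\log(1/\epsilon)}\big)\to0.
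\]
Therefore, $\mathcal DU=0$ on $D_*^p$.

We now remove the punctures one variable at a time. Pair $\mathcal DU$ with test functions in all variables but one. The result has the form $f$, $\partial f$ or $\db f$, where $f$ is the Fourier transform of a function that is $O((1+|x|^2)^{-1})$ on $\Csp$. Hence $f\in L^2(\Csp)$. If the result vanishes on $D_*$, then it vanishes on $D$, because isolated singularities of square-integrable holomorphic or antiholomorphic functions are removable. Thus, $\mathcal DU=0$ on $D^p$.

Applying the conjugate operator $\bar{\mathcal D}$ shows that the Fourier transform of the non-negative function $|x_3|^2u(x)$ vanishes on $D^p$. Pair it with a non-zero test function whose Fourier transform is non-negative. That transform is analytic, hence positive almost everywhere. It follows that $u=0$, a contradiction. \qed

\subsection{Proofs of Corollary \ref{Cor1} and Proposition \ref{Prop2}}
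\label{AppD}
\emph{Corollary \ref{Cor1}.} By symmetry $\mu=0$, so invariance means that $P^\perp\E[M(AS)]P=0$. This matrix is continuous in $A$ and real-analytic in $C$. It is therefore enough to show that it does not vanish for all $(A,C)$.

Suppose that it does. Since $X$ is circular, we may replace $u(x)$ by the average of $u(e^{i\vartheta}x)$ over $\vartheta$. Then $M(e^{i\vartheta}s)=M(s)$. Letting $C\to\lambda zz^H$, with $z\in\Csp^2$, gives
\[
\int_0^\infty P^\perp M(\sqrt t\,Az)P\,e^{-t/\lambda}dt=0\quad\text{for all }\lambda>0.
\]
Uniqueness of Laplace transforms gives (\ref{Minv}). Hence, the identity for $M$ in (\ref{Point}) holds, and so do (\ref{F2}) and (\ref{Key0}).

Taking $k=4$ and $l=3$ in (\ref{F2}) gives $\db_4\Xi_j=0$ for $j=1,2$. Thus, (\ref{Key}) holds with $\mathcal D=\partial_3\db_4$. Step 3 of Appendix \ref{AppC} applies with $|x_3x_4|^2$ in place of $|x_3|^2$. So all $W_j$ are Gaussian, a contradiction.

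For $u=\|x\|^{-2}$, the function $M$ is bounded, and it is continuous if $W$ has no atoms. The bound (\ref{Slice}) and its one-variable analogue remain valid, because $\|x\|^{-2}$ is locally integrable on $\Csp^k$ for $k\geq2$. The same proof therefore applies. \qed

\emph{Proposition \ref{Prop2}.} Put $Z_j(z)\triangleq\E[e^{-|z+W_j|^2/\tau^2}]$ and $\eta_j\triangleq-\tau^2\db\log Z_j$. By independence, the centered pair satisfies $m_j(s)=Z(s)(\eta_j(s_j)-\eta_j(0))$.

Fix $j$, and let $V$ be the range of $A$. Both $V$ and $V^\perp$ contain a vector with non-zero $j$-th entry. For $V^\perp$, the contrary would put the $j$-th unit vector in $V$, making the other $p-1\geq2$ rows of $A$ proportional. Step 1 of Appendix \ref{AppA} used only one matrix $A$, so (\ref{minv}) holds. Hence, there is a vector $v$ with $v_j\neq0$ such that
\[
\sum_k\bar v_k\,\eta_k((Az)_k)=\mathrm{const},\quad z\in\Csp^2.
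\]
For each $k\neq j$, differentiate once along a real direction in the kernel of the $k$-th row. Only the $j$-th term survives. The $j$-th row maps each of these kernels onto $\Csp$, so all derivatives of $\eta_j$ of order $p-1$ vanish.

Thus, $\log Z_j$ is a polynomial. It is non-positive and bounded below by $-\mathrm{const}\cdot(1+|z|^2)$, so its degree is at most two. The integrable function $Z_j$ is therefore Gaussian. Taking Fourier transforms shows that $W_j$ is Gaussian. \qed

\subsection{Two lemmas on the complex Hessian}
\label{AppE}
For a $C^3$ function $\Phi$, let $\alpha$ be the column $(\partial_j\Phi)_j$, let $\beta$ be the row $(\db_k\Phi)_k$, and let $H=(\partial_j\db_k\Phi)_{j,k}$. Where $N\triangleq\beta\alpha\neq0$, define
\[
\Pi\triangleq I-\frac{\alpha\beta}{N},\quad
\lambda\triangleq\frac{\tr(\Pi H)}{p-1},\quad
\Theta[\Phi]\triangleq\Pi H-\lambda\Pi.
\]
Notice that $\Pi^2=\Pi$, $\Pi\alpha=0$, $\beta\Pi=0$ and $\tr\Pi=p-1$.
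\begin{Lemma}
\label{Levi}
Assume (\ref{F1}) and (\ref{F2}), and take $\Phi=U\in C^3$. On the open set where $N\neq0$ and $\lambda\neq0$, there is a distribution $\kappa$ of order at most one such that $d\phi=\kappa\,dU$ and $\kappa\,\Theta[U]=0$.
\end{Lemma}
\begin{proof}
Put $\kappa=\sum_l\beta_l\partial_l\phi/N$ and $\tilde\kappa=\sum_l\alpha_l\db_l\phi/N$. By (\ref{F1}), $\partial_j\phi=\kappa\alpha_j$ and $\db_k\phi=\tilde\kappa\beta_k$. Equality of mixed derivatives gives
\[
\alpha_j\db_k\kappa+\kappa H_{jk}=\beta_k\partial_j\tilde\kappa+\tilde\kappa H_{jk}.
\]
These distributions have order at most two, and $\Pi$ is $C^2$. Multiplying by $\Pi_{kj}$ and summing gives $(\kappa-\tilde\kappa)\lambda=0$. Hence $d\phi=\kappa\,dU$.

Let $w\triangleq\Pi\,\partial B$. Applying $\Pi$ to the index $j$ in (\ref{F2}) gives
\begin{equation}
\label{Proj}
\kappa\alpha_l(\Pi H)_{jk}=\Pi_{jk}\partial_lB-\delta_{lk}w_j.
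\end{equation}
Applying $\Pi$ also to the index $l$ gives $\Pi_{jk}w_l=\Pi_{lk}w_j$. Setting $k=j$ and summing, we get $(p-2)w_l=0$, so $w=0$. The trace of (\ref{Proj}) now gives $\partial_lB=\kappa\lambda\alpha_l$. Thus $\kappa\alpha_l\Theta[U]=0$ for all $l$. Multiplying by $\beta_l/N$ and summing completes the proof.
\end{proof}

\begin{Lemma}
\label{Rigid}
Let $\Phi$ be a real $C^3$ function with positive definite real Hessian on a convex open set $\Omega\subset\Csp^p$, with minimum at $\theta_0$. Assume that $\{\Phi\leq t\}$ is compact for every $t<\sup\Phi$, and that $\Theta[\Phi]=0$ off $\theta_0$. Then there is a continuous strictly increasing function $\Gamma$ such that $\psi=\Gamma(\Phi)$ is smooth, satisfies $\partial_j\db_k\psi=\delta_{jk}$ on $\Omega$, and is comparable to $\|\theta-\theta_0\|^2$ near $\theta_0$.
\end{Lemma}
\begin{proof}
Off $\theta_0$, we have $\beta=\alpha^H\neq0$, and $H$ is Hermitian and positive definite. Hence $\lambda>0$, and $\Theta[\Phi]=0$ means that
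\[
H=\lambda I+\omega\,\alpha\beta
\]
for a real $C^1$ function $\omega$. Insert this into $\partial_lH_{jk}=\partial_jH_{lk}$. At a given point, multiply by $v_k$ and sum over $k$, where $\beta v=0$. Since $\partial_l\beta_k=H_{lk}$ and $Hv=\lambda v$, we obtain
\[
(\partial_l\lambda-\omega\lambda\alpha_l)v_j=(\partial_j\lambda-\omega\lambda\alpha_j)v_l.
\]
So $\partial\lambda-\omega\lambda\alpha$ is parallel to every vector in a space of dimension $p-1\geq2$, and must vanish. Since $\lambda$, $\omega$ and $\Phi$ are real, $d\lambda=\omega\lambda\,d\Phi$.

The level sets of $\Phi$ bound convex bodies and are connected. Therefore $\lambda=\ell(\Phi)$ for a $C^1$ function $\ell$ with $\ell'(\Phi)=\omega\lambda$. Near $\theta_0$, $\lambda$ is bounded above and away from zero. Thus, $\Gamma(t)\triangleq\int_{\Phi(\theta_0)}^tdr/\ell(r)$ is well defined, and $\psi$ is comparable to $\|\theta-\theta_0\|^2$ near $\theta_0$. Off $\theta_0$, the complex Hessian of $\psi$ is
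\[
H/\lambda-\ell'(\Phi)\alpha\beta/\lambda^2=I.
\]
Finally, $\psi-\|\theta-\theta_0\|^2$ is continuous and is harmonic off $\theta_0$, so it is smooth at $\theta_0$ as well.
\end{proof}

\subsection{Proof of Theorem \ref{Th2}}
\label{AppF}
\emph{Sufficiency.} Let $s=Tv$. By (\ref{Tilt}),
\[
u(s+Ty)P_Y(dy)=e^{-d^Tv}u_0(\|v+y\|)P_0(dy).
\]
This measure is invariant under the orthogonal maps that fix $v$. Under it, the integral of $v+y$ therefore has the form $cv$, and that of $(v+y)(v+y)^T$ has the form $avv^T+bI_{2p}$. Since $TT^H=I$, this gives (\ref{Point}).

\emph{Necessity: the MT-function.} Define
\[
\Lambda(\theta)\triangleq\int u(x)e^{2\re\theta^Tx}dx.
\]
This function has a positive definite real Hessian. Since the pair is centered, zero is the mean of a probability measure on the open set $\{u>0\}$. Every non-zero real linear functional is thus positive somewhere on this set. Hence, the convex function $\Lambda$ tends to infinity along every ray, has compact sublevel sets, and has a unique minimum $\theta_0$. For $\Phi=\Lambda$, both $N$ and $\lambda$ are positive off $\theta_0$.

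The function $U$ extends to an entire function of its $2p$ real coordinates, and multiplying these coordinates by $-i$ turns it into $\Lambda$. The quantities $N$, $N\lambda$ and $N^2\Theta$ are polynomials in the derivatives of $\Phi$, homogeneous in the total order of differentiation (of orders $2$, $4$ and $6$). Each of them therefore vanishes identically for $U$ if and only if it does for $\Lambda$. In particular, Lemma \ref{Levi} applies off the zero set of a non-zero analytic function.

If $N^2\Theta[U]$ were not identically zero, Lemma \ref{Levi} would give $d\phi=0$ off such a zero set. By Lemma \ref{Remove}, $\phi\equiv1$, which is excluded. Hence $\Theta[\Lambda]=0$, and Lemma \ref{Rigid} applies on all of $\Csp^p$.

The harmonic function $\psi-\|\theta-\theta_0\|^2$ vanishes at $\theta_0$ and is at least $-\|\theta-\theta_0\|^2$. Its mean absolute value on the sphere of radius $r$ about $\theta_0$ is thus at most $2r^2$, so it is a polynomial of degree at most two. Therefore $\psi=\psi_0(\theta-\theta_0)$ for a positive definite real quadratic form $\psi_0$. Write
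\[
\psi_0(\theta)=2\|\re T^T\theta\|^2=\theta^TTT^H\bar\theta+\re\theta^TTT^T\theta,
\]
where $y\mapsto Ty$ is a bijection from $\Rsp^{2p}$ onto $\Csp^p$. The identity $\partial_j\db_k\psi_0=\delta_{jk}$ says that $TT^H=I$.

Put $d\triangleq2\re T^T\theta_0$. Since $\Lambda$ is a function of $\psi$, the integral $\int u(Ty)e^{t^Ty}dy$ depends only on $\|t-d\|$. By uniqueness of Laplace transforms, $e^{d^Ty}u(Ty)$ is radial.

\emph{Necessity: the noise.} Write $W=TY$ and use the coordinates $t=2\re T^T\xi$. Then $\phi=\E[e^{-it^TY}]$, and $U$ is an entire function of $\sum_j(it_j-d_j)^2$. The vector fields
\[
(it_j-d_j)\frac{\partial}{\partial t_l}-(it_l-d_l)\frac{\partial}{\partial t_j}
\]
annihilate $U$. By Lemmas \ref{Levi} and \ref{Remove}, they annihilate $\phi$ everywhere. Let $\mathcal L_{jl}\triangleq y_l\partial/\partial y_j-y_j\partial/\partial y_l$. Fourier inversion gives $\mathcal L_{jl}P_Y=(d_jy_l-d_ly_j)P_Y$, that is,
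\[
\mathcal L_{jl}\big(e^{-d^Ty}P_Y\big)=0.
\]
The fields $\mathcal L_{jl}$ generate the rotations, so $P_0\triangleq e^{-d^Ty}P_Y$ is rotation invariant. \qed

\subsection{Proof of Theorem \ref{Th3}}
\label{AppG}
\emph{Part 1.} By symmetry, the pair is centered and $U$ is real. The function $-U$ is $C^3$ and has a non-degenerate minimum at zero. Let $\Omega$ be a small convex open sublevel neighborhood of this minimum. On $\Omega\setminus\{0\}$, both $N$ and $\lambda$ are non-zero. If $\Theta[U]$ were non-zero at some point there, Lemma \ref{Levi} would make $\phi$ constant near that point. Hence $\Theta[-U]=-\Theta[U]=0$.

Lemma \ref{Rigid} gives an even function $\psi=\Gamma(-U)$ such that $\psi-\|\xi\|^2$ is pluriharmonic on $\Omega$. It is therefore the real part of a holomorphic function, and $\psi$ is a flat potential. Finally, $d\phi=\kappa\,dU$ shows that the continuous function $\phi$ is constant on each of the connected level sets of $U$ in $\Omega$. This proves (\ref{Local}).

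\emph{Part 2.} We construct $U$ as a compactly supported function of $\psi$. The main point is to make $u$ positive.

Let $n=2p$, and choose real linear coordinates $t$ in which $\psi=\|t\|^2+O(\|t\|^4)$. Fix a ball $\|t\|\leq r_0$ on a neighborhood of which $\psi$ is analytic, (\ref{Local}) holds, and $\psi\geq\|t\|^2/2$. Put $\delta=r_0^2/4$. Let $\chi$ be a smooth function on $[0,\infty)$ that equals one near zero and vanishes on $[\delta,\infty)$. Functions of $\psi$ that vanish for $\psi\geq\delta$ are extended by zero outside the ball.

With $r=\sqrt z$, define
\begin{align*}
G(z)&\triangleq(1+r+r^2/3)e^{-r},\\
\tilde G(z)&\triangleq(1+r+2r^2/5+r^3/15)e^{-r}.
\end{align*}
These are the Mat\'ern functions of orders $5/2$ and $7/2$. The inverse Fourier transforms of $G(\|t\|^2)$ and $\tilde G(\|t\|^2)$ on $\Rsp^n$ are positive multiples of $(1+\|y\|^2)^{-(n+5)/2}$ and $(1+\|y\|^2)^{-(n+7)/2}$, respectively \cite{Stein}. Their expansions contain no terms in $r$ or $r^3$. Each therefore has the form $e_1(z)+z^{5/2}e_2(z)$, with $e_1,e_2$ entire.

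\begin{Lemma}
\label{Perturb}
Let $J$ be a linear combination of $G(z)$, $G(4z)$ and $\tilde G(4z)$. Let $J_\epsilon$ vanish for $z\geq\delta/\epsilon^2$. Assume that $J_\epsilon-J$ is smooth on $[0,\infty)$, and that it and each of its derivatives are uniformly $O(e^{-c_1/\epsilon})$ for some $c_1>0$. Put $\psi_\epsilon(t)\triangleq\psi(\epsilon t)/\epsilon^2$. Then the inverse Fourier transforms of $J_\epsilon(\psi_\epsilon)$ and $J(\|t\|^2)$ differ by $o(1)(1+\|y\|)^{-n-5}$, uniformly in $y$, as $\epsilon\to0$.
\end{Lemma}
\begin{proof}
It suffices to show that all derivatives of $J_\epsilon(\psi_\epsilon)-J(\|t\|^2)$ of order $k\leq n+5$ tend to zero in $L^1$. On $\|t\|\leq r_0/\epsilon$, each derivative of $\psi_\epsilon$ is $O((1+\|t\|)^2)$, uniformly in $\epsilon$. We may thus replace $J_\epsilon(z)$ by $\chi(\epsilon^2z)J(z)$, at an exponentially small cost.

On $\|t\|\geq1$, the derivatives of the difference tend to zero pointwise and are dominated by a multiple of $e^{-\|t\|/2}$.

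On $\|t\|\leq1$, the cutoff equals one for small $\epsilon$, and $e_1(\psi_\epsilon)\to e_1(\|t\|^2)$ with all derivatives. Write $\psi_\epsilon=\|t\|^2(1+\epsilon^2v_\epsilon)$. The derivatives of $v_\epsilon$ of order $k$ are uniformly $O(\|t\|^{2-k})$. Hence, those of
\[
\psi_\epsilon^{5/2}e_2(\psi_\epsilon)-\|t\|^5e_2(\|t\|^2)
\]
are $O(\epsilon^2\|t\|^{7-k})$. For $k\leq n+5$, this bound is integrable. The boundary terms on small spheres also tend to zero, so these are the distributional derivatives.
\end{proof}

Let $G_\epsilon(z)\triangleq\chi(\epsilon^2z)G(z)$ and $g(z)\triangleq G_\epsilon(z/\epsilon^2)$. Let $u$ be the inverse Fourier transform of $U\triangleq g(\psi)$. It is real, even and continuous. Fix a small $\epsilon$. By Lemma \ref{Perturb} and a linear change of variables, $u$ lies between two positive multiples of $(1+\|x\|)^{-2p-5}$.

The function $g$ is $C^2$ on $[0,\infty)$. Define $K_1$ and $K_2$, vanishing on $[\delta,\infty)$, by $K_1'=Fg'$ and $K_2''=Fg''$. We have $\phi=F(\psi)$ on the support of $U$, and $\partial_j\db_k\psi=\delta_{jk}$. Therefore,
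\begin{align*}
\phi\,\partial_jU&=\partial_j[K_1(\psi)],\\
\phi H_{jk}&=\partial_j\db_k[K_2(\psi)]+(Fg'-K_2')(\psi)\,\delta_{jk}.
\end{align*}
By (\ref{FT}) and Fourier inversion, (\ref{Point}) holds with continuous functions $a,b,c$, where
\begin{equation}
\label{ac}
\hat c=K_1(\psi),\qquad\hat a=K_2(\psi).
\end{equation}
Proposition \ref{Prop1} completes the proof. \qed

\subsection{Proofs of Propositions \ref{Prop3} and \ref{Prop4}}
\label{AppH}
\emph{Proposition \ref{Prop3}.} We adapt the conditioning argument of \cite{TH15}. Let $Q$ be the joint distribution of $(S,\nu,\zeta)$ reweighted by $u(X)$. Write $AS=Tv$ and $X=Ty$, and put $\omega\triangleq\tau^2/(\tau^2+\nu^2)$.

Given $(S,\nu)$, the $Q$-density of $y$ is proportional to the product of the densities of $\mathcal N(v+\nu^2d,\nu^2I)$ and $\mathcal N(-\tau^2d,\tau^2I)$. The terms in $d$ cancel, leaving $\mathcal N(\omega v,\omega\nu^2I)$. Hence,
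\[
\Sigma^{(u)}=A\,\mathrm{Cov}_Q(\omega S)A^H+\E_Q[\omega\nu^2]\,I.
\]
Since $u>0$, the measure $Q$ is equivalent to the original one. If $\omega z^HS$ is almost surely constant, then the constant is zero, by independence and $\E[S]=0$. This forces $z=0$, so $R=\mathrm{Cov}_Q(\omega S)$ is positive definite. \qed

\emph{Proposition \ref{Prop4}.} Construct $g$ and $u$ as in Appendix \ref{AppG} for $\psi=\|\xi\|^2+\re\xi_1^4$. This construction does not involve $F$. Since $U(0)=1$, the function $f\triangleq u$ is a probability density, and it has finite fourth moments. Let $W$ have this density. Then $\phi=g(\psi)$, so $W$ is white. Property 1 follows from $G'=-(1+r)e^{-r}/6<0$.

For property 2, we use (\ref{ac}) with $F=g$. We have $\hat Z=g^2(\psi)$ and $K_1=g^2/2$, so $c=Z/2$. By (\ref{Rform}),
\begin{align*}
R={}&\frac{\E[(a-Z/4)SS^H]}{\E[Z]}\\
&+\frac14\left(\frac{\E[ZSS^H]}{\E[Z]}-\frac{\E[ZS]\,\E[ZS]^H}{(\E[Z])^2}\right).
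\end{align*}
The matrix in parentheses is a covariance. It therefore suffices to show that $a-Z/4>0$ everywhere.

The Fourier transform of $a-Z/4$ is $J_\epsilon(\psi/\epsilon^2)$, where $J_\epsilon$ vanishes for $z\geq\delta/\epsilon^2$ and
\[
J_\epsilon''=\tfrac12\big(G_\epsilon G_\epsilon''-(G_\epsilon')^2\big).
\]
Let $J(z)\triangleq G(4z)/64+5\tilde G(4z)/192$. From $G''=e^{-r}/12$ and $\tilde G''=(1+r)e^{-r}/60$, we find that
\[
J''=\frac{(2+r)e^{-2r}}{72}=\tfrac12\big(GG''-(G')^2\big).
\]
Thus, $J_\epsilon''-J''$ vanishes for $z$ below a fixed multiple of $\epsilon^{-2}$. Beyond that point, it and its derivatives are $O(e^{-\sqrt z})$. Integrating twice from infinity verifies the hypothesis of Lemma \ref{Perturb}. The inverse Fourier transform of $J(\|t\|^2)$ is at least a positive multiple of $(1+\|y\|)^{-n-5}$. Hence $a-Z/4>0$ for small $\epsilon$.

For property 3, suppose that such an MT-function exists. By Theorem \ref{Th2}, the distribution of $W$ is invariant under a group of affine maps isomorphic to $O(2p-1)$, induced by orthogonal maps that fix $d$. These maps fix $\E[W]=0$, so they are linear. By property 1, their transposes preserve $\psi$ near the origin, and hence preserve both $\|\xi\|^2$ and $\re\xi_1^4$.

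Such a map is orthogonal and preserves $\{\xi_1=0\}$, which is the space of translations leaving $\re\xi_1^4$ unchanged. On the orthogonal complement of this space, it belongs to a finite group. These maps therefore form a group of dimension at most $\dim O(2p-2)<\dim O(2p-1)$, a contradiction. \qed

\end{document}
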